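# RATES OF CONVERGENCE FOR U-PROCESSES WITHOUT CHAINING

Claude

*Autonomous unpublished manuscript*

> Nolan and Pollard (1987) found weighted almost-sure rates of convergence for $U$-processes of order two, indexed by uniformly bounded Euclidean classes of degenerate symmetric kernels. This paper gives a short, self-contained proof of their theorem, under slightly weaker assumptions. The proof needs one finite approximation to the class and the exponential bound for sums of random signs.

**1. Introduction.** A degenerate $U$-statistic tends to be small when its kernel is small. Nolan and Pollard (1987) showed that this remains true uniformly over suitable classes of kernels, and they applied the fact to Stone's (1984) analysis of cross-validation in density estimation. In this paper we give an elementary proof of their main result, the rate theorem (their Theorem 9).

For an independent sample $\xi_1,\xi_2,\ldots$ from a probability measure $P$ on $\mathscr X$, and a symmetric function $f$ of two variables, put

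$$S_nf=\sum_{i\ne j}f(\xi_i,\xi_j),$$

where $i$ and $j$ run from $1$ to $n$. We write integrals as linear functionals, with $\mathbb P$ for both probability and expectation. The kernel $f$ is $P$-degenerate if $Pf(x,\cdot)=0$ for every $x$.

The rate theorem concerns a class $\mathscr F$ of $P$-degenerate kernels that is bounded by 1 and Euclidean (Definition 4 below). It allows any bounded weight function $W(n,x)\ge0$ that decreases in each argument and satisfies

$$\sum_{n=1}^\infty n^{-1}\int_0^1W(n,x)\bigl(1+\log(1/x)\bigr)\,dx<\infty. \tag{1}$$

The conclusion is that, whenever $\nu(f)\ge\sup_xP|f(x,\cdot)|$,

$$n^{-1}\sup_{\mathscr F}W\bigl(n,\nu(f)^{1/2}\bigr)|S_nf|\to0\quad\text{almost surely.}$$

The original proof starts from an exponential inequality obtained by Gaussian comparison, and turns it into a maximal inequality by chaining. A second symmetrization, modelled on the square-root trick of Le Cam (1983), controls a random variance. The class is then cut into strata and the sample sizes into blocks, which are handled with a reversed submartingale. Sherman (1994) extended the maximal inequality to kernels of higher order. Major (2006), Giné and Mason (2007) and Chen and Kato (2020) proved bounds that take account of small variances. Those results reach further than ours in several directions, but their proofs also rest on chaining.

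Two observations make most of this machinery unnecessary for the rate theorem.

The first is that (1) leaves room for a factor of $\log n$. By monotonicity, it forces $xW(n,x)=o(1/\log n)$ uniformly on $[0,1]$. Hence it suffices to show that, almost surely, for all large $n$ and all $f$ in $\mathscr F$,

$$|S_nf|\le C\bigl(n\,\nu(f)^{1/2}\log n+\log^2n\bigr).$$

A factor of $\log n$ pays for a union bound over polynomially many kernels, so no chaining is needed. It also makes the errors summable over all $n$, so no blocks are needed. Because each kernel has its own bound, neither are strata.

The second is that the random variance of the symmetrized process at $f$ can be controlled by the same process evaluated at $f^2$. The one-line identity (2) then replaces the second symmetrization.

The ingredients have earlier sources. The symmetrized process is that of Nolan and Pollard, and our use of (2) is an algebraic counterpart of their Lemma 10. For empirical processes, rates obtained from a single finite approximation appear in Pollard (1984, Section II.6). Panchenko (2003) kept a random variance inside the supremum and averaged out the second sample by convexity, as we do. Portier (2026) has recently used a related argument to prove relative deviation inequalities without chaining.

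Section 2 proves the inequalities from first principles, and Section 3 deduces the rate theorem. The entropy-integral inequality and the uniform strong law of Nolan and Pollard (their Theorems 6 and 7) are neither used nor reproved. As in their paper, suprema are taken to be measurable, which is automatic for countable classes.

**2. Inequalities.** Fix $n\ge2$. For a symmetric kernel with $|f|\le1$, define

$$s(f)=\sup_x\bigl(Pf^2(x,\cdot)\bigr)^{1/2}.$$

Notice that $s(f)^2\le\sup_xP|f(x,\cdot)|\le1$.

*Symmetrization.* Let $x_1,y_1,\ldots,x_n,y_n$ be an independent sample from $P$, called the double sample. Independently of it, let $\sigma_1,\ldots,\sigma_n$ be independent fair signs. Put $(\xi_i,\eta_i)=(x_i,y_i)$ if $\sigma_i=1$, and $(\xi_i,\eta_i)=(y_i,x_i)$ otherwise. Then $\{\xi_i\}$ and $\{\eta_i\}$ are two independent samples from $P$. Write $\mathbb P_\sigma$ for expectation given the double sample, and $\mathbb P_\eta$ for expectation given $\{\xi_i\}$.

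For symmetric $g$ define

$$\begin{aligned}
T_ng&=\sum_{i\ne j}\bigl[g(\xi_i,\xi_j)+g(\xi_i,\eta_j)+g(\eta_i,\xi_j)+g(\eta_i,\eta_j)\bigr],\\
T_n^0g&=\sum_{i\ne j}\bigl[g(\xi_i,\xi_j)-g(\xi_i,\eta_j)-g(\eta_i,\xi_j)+g(\eta_i,\eta_j)\bigr],\\
S_n'g&=\sum_{i\ne j}g(\xi_i,\eta_j).
\end{aligned}$$

The measure $T_n$ does not depend on the signs, its total mass is at most $(2n)^2$, and $|T_n^0g|\le T_n|g|$. Subtraction gives

$$T_ng=T_n^0g+4S_n'g. \tag{2}$$

The advantage of $S_n'$ over $T_n$ is that every summand contains an $\eta_j$, which can be averaged out. Indeed, if $f$ is $P$-degenerate and $|f|\le1$, then

$$\mathbb P_\eta T_n^0f=S_nf,\qquad \mathbb P_\eta\bigl[(S_n'f^2)^{1/2}\bigr]\le\bigl(\mathbb P_\eta S_n'f^2\bigr)^{1/2}\le n\,s(f). \tag{3}$$

*Covering numbers.* The size of the class enters only through the following property, which we use once.

DEFINITION 4. A class $\mathscr F$ of functions on $\mathscr X\otimes\mathscr X$ with $|f|\le1$ is Euclidean for the envelope 1, with constants $A$ and $V\ge0$, if the following holds. For each finite nonzero measure $Q$ and each $0<\varepsilon\le1$, some subclass $\mathscr F^*$ with at most $A\varepsilon^{-V}$ members satisfies

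$$\min_{g\in\mathscr F^*}Q|f-g|\le\varepsilon\,Q(1)\quad\text{for all }f\text{ in }\mathscr F.$$

*Exponential inequality.* We can afford an extra factor of $n$ in the tail bound for a quadratic form in the signs. Such a bound follows from two applications of the inequality of Hoeffding (1963) and Azuma (1967). Bounding the row sums first and then treating the total as a martingale is a standard device; compare Houdré and Reynaud-Bouret (2003).

LEMMA 5. *For every real symmetric $n\times n$ matrix $[a_{ij}]$ and every $t>0$,*

$$\mathbb P\Bigl\{\Bigl|\sum_{i\ne j}\sigma_i\sigma_ja_{ij}\Bigr|>3t\Bigl(\sum_{i\ne j}a_{ij}^2\Bigr)^{1/2}\Bigr\}\le2ne^{-t}.$$

PROOF. Suppose $c_j$ is a function of $\sigma_1,\ldots,\sigma_{j-1}$, with $|c_j|\le b_j$ for a constant $b_j$. Put $B=\sum_jb_j^2$. Successive conditioning and the inequality $\cosh z\le\exp(z^2/2)$ give $\mathbb P\exp(\lambda\sum_j\sigma_jc_j)\le\exp(\lambda^2B/2)$. By Markov's inequality with $\lambda=\pm(2t/B)^{1/2}$,

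$$\mathbb P\Bigl\{\Bigl|\sum_j\sigma_jc_j\Bigr|>(2tB)^{1/2}\Bigr\}\le2e^{-t}. \tag{6}$$

(The case $B=0$ is trivial.)

Now take

$$R_j=\sum_{i<j}\sigma_ia_{ij},\qquad b_j=\Bigl(2t\sum_{i<j}a_{ij}^2\Bigr)^{1/2},\qquad c_j=R_j\mathbf 1\{|R_j|\le b_j\},$$

where the sums are over $i$. Then $B=t\sum_{i\ne j}a_{ij}^2$. Apply (6) to each of $R_2,\ldots,R_n$, which have constant coefficients, and also to $\sum_j\sigma_jc_j$. Outside an event of probability at most $2ne^{-t}$, every $c_j$ equals $R_j$ and

$$\Bigl|\sum_{i\ne j}\sigma_i\sigma_ja_{ij}\Bigr|=2\Bigl|\sum_j\sigma_jc_j\Bigr|\le2(2tB)^{1/2}\le3t\Bigl(\sum_{i\ne j}a_{ij}^2\Bigr)^{1/2}.\qquad\square$$

COROLLARY 7. *For every symmetric $g$, degenerate or not, and every $t>0$,*

$$\mathbb P_\sigma\bigl\{|T_n^0g|>6t\,(T_ng^2)^{1/2}\bigr\}\le2ne^{-t}.$$

PROOF. We have $T_n^0g=\sum_{i\ne j}\sigma_i\sigma_ja_{ij}$, where

$$a_{ij}=g(x_i,x_j)-g(x_i,y_j)-g(y_i,x_j)+g(y_i,y_j).$$

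By the Cauchy–Schwarz inequality, $\sum_{i\ne j}a_{ij}^2\le4T_ng^2$. Apply Lemma 5. □

*Maximal inequality.* We apply the corollary to the members of one approximating class, and to their squares.

THEOREM 8. *Let $\mathscr F$ be a class of symmetric, $P$-degenerate functions that is Euclidean for the envelope 1, with constants $A$ and $V$. For $n\ge2$ and $t\ge1$,*

$$\mathbb P\sup_{\mathscr F}\bigl(|S_nf|-12nt\,s(f)-49t^2\bigr)^+\le2A(2n)^{2V+3}e^{-t}.$$

PROOF. Hold the double sample fixed. Definition 4, with $Q=T_n$ and $\varepsilon=(2n)^{-2}$, provides a subclass $\mathscr F^*$ with at most $A(2n)^{2V}$ members, such that each $f$ in $\mathscr F$ has a $g$ in $\mathscr F^*$ with $T_n|f-g|\le1$. This subclass does not depend on the signs.

Apply Corollary 7 to $g$ and to $g^2$, for each $g$ in $\mathscr F^*$, and note that $g^4\le g^2$. Outside an event $E$ with $\mathbb P_\sigma E\le2A(2n)^{2V+1}e^{-t}$, every $g$ in $\mathscr F^*$ satisfies

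$$|T_n^0g|\le6tu\quad\text{and}\quad|T_n^0g^2|\le6tu,\qquad\text{where }u=(T_ng^2)^{1/2}.$$

Identity (2) for the function $g^2$ then gives $u^2\le6tu+4S_n'g^2$, whence $u\le6t+2(S_n'g^2)^{1/2}$. Thus

$$|T_n^0g|\le12t\,(S_n'g^2)^{1/2}+36t^2. \tag{9}$$

To pass from $g$ to a function $f$ with $T_n|f-g|\le1$, observe that

$$|T_n^0(f-g)|\le1\quad\text{and}\quad\bigl(S_n'(f-g)^2\bigr)^{1/2}\le S_n'|f-g|\le1.$$

By the triangle inequality, (9) therefore holds for $f$ with $12t+1\le13t^2$ added to the right-hand side. In other words, the random variable

$$Z=\sup_{\mathscr F}\bigl(|T_n^0f|-12t\,(S_n'f^2)^{1/2}-49t^2\bigr)^+$$

vanishes outside $E$. It never exceeds $(2n)^2$. Hence $\mathbb P_\sigma Z\le2A(2n)^{2V+3}e^{-t}$ for every double sample, and the same bound holds for $\mathbb PZ$.

Finally, average out the $\{\eta_i\}$. By (3), for every $f$ in $\mathscr F$,

$$|S_nf|\le\mathbb P_\eta|T_n^0f|\le12nt\,s(f)+49t^2+\mathbb P_\eta Z.$$

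So the supremum in the theorem is at most $\mathbb P_\eta Z$, whose expectation is $\mathbb PZ$. □

**3. Rates of convergence.** The next result contains Theorem 9 of Nolan and Pollard (1987). Its condition on $W$ follows from (1), and its condition on $\nu$ follows from $\nu(f)\ge\sup_xP|f(x,\cdot)|$.

THEOREM 10. *Let $\mathscr F$ be a class of symmetric, $P$-degenerate functions that is Euclidean for the envelope 1. Suppose $W(n,x)$ is nonnegative, bounded and nonincreasing in each argument, with*

$$\sum_{n=1}^\infty n^{-1}\int_0^1W(n,x)\,dx<\infty.$$

*If $\nu(f)\ge\sup_xPf^2(x,\cdot)$ for each $f$ in $\mathscr F$, then*

$$n^{-1}\sup_{\mathscr F}W\bigl(n,\nu(f)^{1/2}\bigr)|S_nf|\to0\quad\textit{almost surely.}$$

PROOF. Use Theorem 8 with $t=t_n=(2V+5)\log(2n)$. The upper bound becomes $A/(2n^2)$, so the suprema in that theorem have an almost surely finite sum. In particular, with probability one, for all large $n$,

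$$|S_nf|\le12nt_n\,s(f)+50t_n^2\quad\text{for all }f\text{ in }\mathscr F. \tag{11}$$

Put $w_n=\int_0^1W(n,x)\,dx$. Because $s(f)\le\min\{1,\nu(f)^{1/2}\}$, monotonicity in $x$ gives

$$s(f)\,W\bigl(n,\nu(f)^{1/2}\bigr)\le\int_0^{s(f)}W(n,x)\,dx\le w_n.$$

If $M$ is an upper bound for $W$, then (11) implies

$$n^{-1}\sup_{\mathscr F}W\bigl(n,\nu(f)^{1/2}\bigr)|S_nf|\le12t_nw_n+50Mt_n^2/n.$$

The last term tends to zero. For the first, monotonicity in $n$ gives, for each fixed $m$ and all $n\ge m$,

$$w_n\log(n/m)\le w_n\sum_{k=m}^nk^{-1}\le\sum_{k=m}^\infty k^{-1}w_k.$$

Thus $\limsup w_n\log n$ is bounded by every tail of a convergent series, and so $t_nw_n\to0$. □

EXAMPLE 12. Inequality (11) also supplies explicit rates. In the cross-validation problem of Nolan and Pollard (1987, Example 11), the kernels $\Gamma_h$ are indexed by a bandwidth $h>0$. After rescaling they form a $P$-degenerate class, Euclidean for the envelope 1, with $\sup_xP|\Gamma_h(x,\cdot)|\le1\wedge h$. The weight needed there is $W(n,x)=(1+nx^{10})^{-1}$, with $\nu(\Gamma_h)=1\wedge h$.

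Treating $x\le n^{-1/10}$ and $x>n^{-1/10}$ separately shows that $xW(n,x)\le n^{-1/10}$. For any family with these properties, (11) therefore gives

$$\sup_{h>0}\frac{|S_n\Gamma_h|}{n\bigl(1+n(1\wedge h)^5\bigr)}=O\bigl(n^{-1/10}\log n\bigr)\quad\text{almost surely.}$$

## REFERENCES

AZUMA, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Math. J.* **19** 357–367.

CHEN, X. and KATO, K. (2020). Jackknife multiplier bootstrap: finite sample approximations to the $U$-process supremum with applications. *Probab. Theory Related Fields* **176** 1097–1163.

GINÉ, E. and MASON, D. M. (2007). On local $U$-statistic processes and the estimation of densities of functions of several sample variables. *Ann. Statist.* **35** 1105–1145.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

HOUDRÉ, C. and REYNAUD-BOURET, P. (2003). Exponential inequalities, with constants, for $U$-statistics of order two. In *Stochastic Inequalities and Applications. Progr. Probab.* **56** 55–69. Birkhäuser, Basel.

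LE CAM, L. (1983). A remark on empirical measures. In *A Festschrift for Erich L. Lehmann* 305–327. Wadsworth, Belmont, Calif.

MAJOR, P. (2006). An estimate on the supremum of a nice class of stochastic integrals and $U$-statistics. *Probab. Theory Related Fields* **134** 489–537.

NOLAN, D. and POLLARD, D. (1987). $U$-processes: rates of convergence. *Ann. Statist.* **15** 780–799.

PANCHENKO, D. (2003). Symmetrization approach to concentration inequalities for empirical processes. *Ann. Probab.* **31** 2068–2081.

POLLARD, D. (1984). *Convergence of Stochastic Processes.* Springer, New York.

PORTIER, F. (2026). A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719.

SHERMAN, R. P. (1994). Maximal inequalities for degenerate $U$-processes with applications to optimization estimators. *Ann. Statist.* **22** 439–459.

STONE, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* **12** 1285–1297.
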